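\documentclass{article}
\usepackage{amssymb,amsmath}

\newtheorem{defn}{\textbf{Definition}}
\newtheorem{thm}{\textbf{Theorem}}
\newtheorem{lem}{\textbf{Lemma}}
\newtheorem{prop}{\textbf{Proposition}}
\newtheorem{rem}{\textbf{Remark}}
\def\qed{\hfill \mbox{\rule[0pt]{1.5ex}{1.5ex}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}

\title{An exact small-gain criterion for convergence of interconnected systems with reciprocal gain bounds and arbitrary time constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Small-gain conditions for $2$-contraction certify convergence in networks with multiple equilibria, but they do not tell which gains can actually produce oscillations. This paper answers that question for strongly connected networks with arbitrary time constants, whose Jacobian blocks obey given Euclidean bounds that are reciprocal, i.e., symmetric up to row scaling. The subsystems may have any dimension and the couplings themselves need not be symmetric. For $N$ subsystems, the criterion is an explicit test on two matrices of size at most $N$. If it holds, every network with the given bounds is $2$-contracting and its bounded solutions converge. If it fails, some network with those bounds has a stable limit cycle. Without reciprocity, a stable limit cycle is shown to be possible whenever $N\geq3$ and the spectral radius of the gain matrix exceeds $N/(N-2)$, a value that cannot be lowered below $(N-1)/(N-2)$. For scalar subsystems with reciprocal bounds, the largest possible topological dimension of an attractor is also determined exactly.
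\end{abstract}

\section{Introduction}
Whether the solutions of a nonlinear system settle at an equilibrium or keep oscillating is one of the first questions asked of a model, and for a large network one would like to answer it from a few bounds on its components. When a single globally attracting equilibrium is sought, this is achieved by comparison matrices \cite{siljak}, small-gain theorems \cite{drw} and hierarchical contraction analysis \cite{ls,russo}. These methods exclude networks with several equilibria. A different route was opened by Smith \cite{smith}, Muldowney \cite{muldowney}, and Li and Muldowney \cite{lm}: if the flow contracts two-dimensional areas, then bounded solutions converge, however many equilibria there are. This property is now called $2$-contraction \cite{wkm}.

Modular conditions for it have been obtained for cascades \cite{series} and Lurie networks \cite{lurie}. Angeli, Martini, Innocenti and Tesi \cite{amit2} treated the feedback interconnection of two systems by partitioning a skew-symmetric matrix equation. Ofir, Bullo and Margaliot \cite{obm} gave a condition for the same interconnection in terms of matrix measures of the subsystems and norms of the couplings. The partition was extended to $N$ subsystems in \cite{amitN}, which is the starting point of the present work. There, one auxiliary system is attached to each of the ${N\choose2}$ pairs of subsystems, and the conservatism of the resulting criterion is estimated numerically on an example.

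All these conditions are sufficient only, and they may lose accuracy twice: in passing from gains to $2$-contraction, and in passing from $2$-contraction to convergence. The classical comparison matrix test has no such loss. It does not depend on the time constants of the subsystems, and when it fails some network with the prescribed bounds is unstable. It is natural to ask for a criterion with the same two features for networks with multiple equilibria.

In this paper, the Jacobian blocks are described by Euclidean bounds of the type used in \cite{obm}, the graph of the bounds is strongly connected, and the time constants are arbitrary. Three results are proved.
\begin{itemize}
\item For reciprocal bounds, an explicit condition on two matrices of size at most $N$ is necessary and sufficient for the bounded solutions of every compatible network to converge (Theorem \ref{thm:main}). It is also equivalent to $2$-contraction of every such network, so neither loss occurs. For scalar subsystems it says that \emph{the classical small-gain condition must hold after the removal of any one subsystem}.
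\item For arbitrary directed bounds and $N\geq3$, a stable limit cycle is possible once the spectral radius of the gain matrix exceeds $1+2/(N-2)$ (Theorem \ref{thm:large}). The margin above $1$ is optimal within a factor of two.
\item For scalar subsystems with reciprocal bounds, if the smallest subnetwork violating the classical condition has $\kappa$ members, then the largest possible topological dimension of an attractor is $N-\kappa+1$ (Theorem \ref{thm:dim}).
\end{itemize}
The uncertainty in the time constants is essential. Our condition forces each isolated subsystem to be contracting, so the multistability it allows is created by the interconnection. The criteria in \cite{amit2,obm,amitN} use known time constants and can accommodate a non-contracting subsystem; they are not superseded in that setting.

Some ingredients have precedents. Placing eigenvalues by nested time scales goes back to Fisher and Fuller \cite{ff}. Blokhuis, Stadler and Vassena \cite{bsv} obtain oscillations in reaction networks from an unstable principal submatrix and diagonal scaling. For scalar subsystems, the eigenvalue inequality behind our sufficiency proofs can also be derived from the study of locally semidefinite matrices in \cite{bdss}. We are not aware of an earlier necessary and sufficient gain condition of the above kind.

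Section \ref{sec:decomp} decomposes the rate of area growth into $N$ terms, and Section \ref{sec:gains} introduces the comparison matrices that bound them. The results are stated in Section \ref{sec:SG} and proved in Section \ref{sec:proofs}. Section \ref{sec:example} treats an example and Section \ref{sec:concl} concludes.

\section*{Notation}
\begin{itemize}
\setlength{\itemsep}{0pt}\setlength{\parskip}{0pt}
\item $e_l$, $\mathbf{1}$: $l$-th coordinate vector, vector of all ones;
\item $\sym A=(A+A^\top)/2$;
\item $A^{[k]}$: $k$-additive compound, whose eigenvalues are the sums of $k$ eigenvalues of $A$ with distinct indices;
\item $\lambda_1\geq\lambda_2\geq\dots$: eigenvalues of a symmetric matrix;
\item $\sigma_1\geq\sigma_2\geq\dots$: singular values, completed by zeros;
\item $\rho(A)$, $\alpha(A)$: spectral radius, largest real part of an eigenvalue;
\item $M_U$, $M_{-j}$: principal submatrix indexed by $U$, or obtained by deleting row and column $j$.
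\end{itemize}
A matrix is Metzler if its off-diagonal entries are nonnegative. We use the Perron--Frobenius theory of such matrices freely \cite{bp}. In particular, $\alpha(M)$ is an eigenvalue, it is monotone in the entries, its sign is unchanged by positive row scaling, and $(sI-M)^{-1}$ is nonnegative for $s>\alpha(M)$. If $M$ is irreducible, this eigenvalue is simple, has positive left and right eigenvectors, and exceeds the real part of every other eigenvalue. A $1\times1$ matrix counts as irreducible.

\section{A decomposition of the rate of area growth}
\label{sec:decomp}
Consider the interconnection of $N\geq2$ subsystems
\begin{equation}
\label{net}
\tau_i\,\dot x_i=f_i(x_1,\dots,x_N),\qquad x_i\in\R^{n_i},\quad i=1,\dots,N,
\end{equation}
where $\tau_i>0$ are constants and $f$ is $\mathcal{C}^1$ on $\R^n$, $n=\sum_i n_i$. Let $T=\diag(\tau_iI_{n_i})$, and let $J(x)$ be the Jacobian of $f$, with blocks $J_{ij}(x)$. The network is called $k$-contracting if there are $C,\eta>0$ such that, along every solution $x(\cdot)$, the solutions of $\dot\delta=(T^{-1}J(x(t)))^{[k]}\delta$ satisfy $|\delta(t)|\leq Ce^{-\eta t}|\delta(0)|$ for $t\geq0$. The following facts are known.

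\begin{prop}
\label{prop:known}
Let (\ref{net}) be forward complete. Assume that for some $k\leq n$ and $\eta>0$,
\begin{equation}
\label{trace}
\tr\bigl(Z^\top J(x)Z\bigr)\leq-\eta\quad\text{for all } x\in\R^n \text{ and } Z\in\R^{n\times k}\text{ with }Z^\top TZ=I_k .
\end{equation}
Then the network is $k$-contracting \cite{muldowney}, and every compact invariant set has Hausdorff dimension less than $k$ \cite{do,smith}. If $k=2$, every solution bounded for $t\geq0$ converges to an equilibrium \cite{smith,lm}.
\end{prop}
Indeed, by Ky Fan's maximum principle, (\ref{trace}) says that in the coordinates $T^{1/2}x$ the $k$ largest eigenvalues of the symmetric part of the Jacobian have sum at most $-\eta$. This is the hypothesis of the cited results. Invariant sets are understood to be mapped onto themselves by the flow.

The next lemma splits (\ref{trace}), for $k=2$, into $N$ terms, each subject to a constraint that no longer involves the time constants. For $Z\in\R^{n\times2}$ we write $Z_i\in\R^{n_i\times2}$ for its $i$-th block.

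\begin{lem}
\label{lem:split}
Let $Z\in\R^{n\times2}$ satisfy $Z^\top TZ=I_2$. Then there are $Y^1,\dots,Y^N\in\R^{n\times2}$ such that
\begin{equation}
\label{split}
ZZ^\top=\sum_{j=1}^N\tau_j\,Y^j(Y^j)^\top,\qquad \sigma_1(Y^j_j)=\sigma_2(Y^j_j)\quad\text{for every } j .
\end{equation}
In particular, $Y^j_j=0$ if $n_j=1$.
\end{lem}
\emph{Proof.}
Put $G_j=Z_j^\top Z_j$, so that $\sum_j\tau_jG_j=I_2$. On $2\times2$ matrices the adjugate $\adj G=(\tr G)I_2-G$ is linear and preserves positive semidefiniteness. Hence $\sum_j\tau_j\adj G_j=I_2$, and $Y^j=Z(\adj G_j)^{1/2}$ gives the first identity. Since $G_j$ commutes with its adjugate,
\[
(Y^j_j)^\top Y^j_j=G_j\adj G_j=(\det G_j)\,I_2 .
\]
This gives the second identity. If $n_j=1$, then $\det G_j=0$. \qed

\begin{rem}
Let $z_1,z_2$ be the columns of $Z$ and let $X=z_1z_2^\top-z_2z_1^\top$, a skew-symmetric matrix of the kind partitioned in \cite{amitN}. Its $j$-th block column $X_{\bullet j}$ satisfies $X_{\bullet j}X_{\bullet j}^\top=Y^j(Y^j)^\top$. Thus (\ref{split}) keeps together the blocks $X_{ij}$ of one column, instead of estimating a gain for each of them.
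\end{rem}

For scalar subsystems there is a decomposition of every order.

\begin{lem}
\label{lem:splitk}
Let all $n_i=1$, and let $Z\in\R^{N\times k}$ satisfy $Z^\top TZ=I_k$, with $2\leq k\leq N$. Then $ZZ^\top$ is a nonnegative combination of matrices $yy^\top$, where each $y$ has at least $k-1$ zero entries.
\end{lem}
\emph{Proof.}
For a set $U$ of $k-1$ indices, put $\tau^U=\prod_{i\in U}\tau_i$. Define $c_U\in\R^k$ by requiring $c_U^\top b$, for $b\in\R^k$, to be the determinant formed by the rows of $Z$ indexed by $U$, followed by $b^\top$. The Cauchy--Binet formula gives
\[
1+|b|^2=\det(Z^\top TZ+bb^\top)=1+\sum_U\tau^U(c_U^\top b)^2 .
\]
Therefore $\sum_U\tau^Uc_Uc_U^\top=I_k$ and $ZZ^\top=\sum_U\tau^U(Zc_U)(Zc_U)^\top$. The entries of $Zc_U$ indexed by $U$ are determinants with a repeated row. \qed

\section{Comparison matrices for interconnected systems}
\label{sec:gains}
Let $\V=\{i:n_i\geq2\}$. The data of the problem are two Metzler matrices
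\[
M=(m_{ij})_{1\leq i,j\leq N},\qquad \hat M=(\hat m_{ij})_{i,j\in\V},\qquad \hat m_{ij}\leq m_{ij}.
\]
The second one is absent if all subsystems are scalar.

\begin{defn}
Let $\Omega(M,\hat M)$ be the set of block matrices $A\in\R^{n\times n}$ such that
\begin{align*}
\lambda_1(\sym A_{ii})&\leq m_{ii} &&\text{for all } i,\\
\sigma_1(A_{ij})&\leq m_{ij} &&\text{for all } i\neq j,\\
(\lambda_1+\lambda_2)(\sym A_{ii})&\leq m_{ii}+\hat m_{ii} &&\text{for } i\in\V,\\
(\sigma_1+\sigma_2)(A_{ij})&\leq m_{ij}+\hat m_{ij} &&\text{for } i\neq j\text{ in }\V .
\end{align*}
The network (\ref{net}) is \emph{admissible} if there is $\varepsilon>0$ such that $J(x)+\varepsilon I\in\Omega(M,\hat M)$ for all $x$. No restriction is placed on the constants $\tau_i>0$.
\end{defn}

Here $M$ is the classical comparison matrix, and $m_{ii}+\hat m_{ii}$ bounds the Euclidean matrix measure of $J_{ii}^{[2]}$. For a link known only through its norm one takes $\hat m_{ij}=m_{ij}$. For a link of rank one, $\hat m_{ij}=0$. Constant changes of coordinates within the subsystems can be made beforehand.

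\begin{defn}
For positive weights $w_1,\dots,w_N$, let $WM$ and $W\hat M$ be the matrices with entries $w_im_{ij}$ and $w_i\hat m_{ij}$. The bounds are \emph{reciprocal} if both are symmetric for some choice of weights.
\end{defn}

Reciprocity concerns the bounds only: the blocks $J_{ij}(x)$ and $J_{ji}(x)$ are unrelated, may have either sign, and may vanish. If the links are known only through their norms, it is automatic for a feedback interconnection of two subsystems, and more generally for a tree of two-way links.

\begin{rem}
\label{rem:facts}
Three elementary facts will be used.
\begin{enumerate}
\item[(a)] Admissible networks are forward complete, since $\sym J$ is bounded above and so $x^\top Tx$ grows at most exponentially.
\item[(b)] The set $\Omega(M,\hat M)$ is closed under subtraction of nonnegative diagonal matrices. Hence admissibility survives any change of $f$ that adds to $J(x)$ a diagonal matrix with entries at most $\varepsilon/2$.
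\item[(c)] A network of $N$ scalar subsystems that is admissible for $M$ extends to an admissible network with the dimensions $n_i$. Let it govern the first coordinate of each subsystem, and give every other coordinate $y$ the decoupled right-hand side $-Ry$, with $R$ large. This only adds negative eigenvalues.
\end{enumerate}
\end{rem}

The two matrices act separately on the first and the second singular values of the blocks.

\begin{lem}
\label{lem:layers}
Let $A\in\Omega(M,\hat M)$ and $Y\in\R^{n\times2}$. Put $p_i=\sigma_1(Y_i)$ for all $i$, and $q_i=\sigma_2(Y_i)$ for $i\in\V$. Then
\begin{equation}
\label{layers}
\tr(Y^\top AY)\leq p^\top Mp+q^\top\hat Mq .
\end{equation}
\end{lem}
\emph{Proof.}
We bound each term $\tr(Y_i^\top A_{ij}Y_j)$. If $i=j\notin\V$, it is at most $m_{ii}p_i^2$. If $i=j\in\V$, write $Y_iY_i^\top=p_i^2uu^\top+q_i^2vv^\top$ with $u,v$ orthonormal. The term equals
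\[
(p_i^2-q_i^2)\,u^\top A_{ii}u+q_i^2\,(u^\top A_{ii}u+v^\top A_{ii}v)\leq m_{ii}p_i^2+\hat m_{ii}q_i^2 .
\]
For $i\neq j$, the matrix $Y_jY_i^\top$ has rank at most two; let $s_1\geq s_2$ be its first two singular values. Von Neumann's trace inequality bounds the term by $\sigma_1(A_{ij})s_1+\sigma_2(A_{ij})s_2$, and $s_1\leq p_ip_j$. If $i$ or $j$ is not in $\V$, then $s_2=0$ and we obtain $m_{ij}p_ip_j$. Otherwise, we also use Horn's inequality $s_1+s_2\leq p_ip_j+q_iq_j$ \cite[Section 3.3]{hj}:
\begin{align*}
\sigma_1(A_{ij})s_1+\sigma_2(A_{ij})s_2
&\leq m_{ij}(s_1-s_2)+(m_{ij}+\hat m_{ij})s_2\\
&=(m_{ij}-\hat m_{ij})s_1+\hat m_{ij}(s_1+s_2)\\
&\leq m_{ij}p_ip_j+\hat m_{ij}q_iq_j .
\end{align*}
Summing over $i$ and $j$ gives (\ref{layers}). \qed

\section{The exact small-gain condition}
\label{sec:SG}
When $M_{-j}$ is Hurwitz, define the scalar Schur complement
\[
h_j(M)=m_{jj}-M_{j,-j}\,(M_{-j})^{-1}M_{-j,j},
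\]
where $M_{j,-j}$ and $M_{-j,j}$ are row and column $j$ without their diagonal entry. If in addition $j\in\V$, then $\hat M_{-j}$ is Hurwitz by monotonicity, and $h_j(\hat M)$ is defined in the same way. If $\V=\{j\}$, it equals $\hat m_{jj}$.

\begin{defn}
The pair $(M,\hat M)$ satisfies condition \emph{(SG)} if
\begin{align}
&\alpha(M_{-j})\leq0 &&\text{for every } j\notin\V, \label{sga}\\
&\alpha(M_{-j})<0\quad\text{and}\quad h_j(M)+h_j(\hat M)\leq0 &&\text{for every } j\in\V. \label{sgb}
\end{align}
\end{defn}

The main result is the following.

\begin{thm}
\label{thm:main}
Let $M$ be irreducible. If the bounds are reciprocal, the following statements are equivalent:
\begin{enumerate}
\item $(M,\hat M)$ satisfies \emph{(SG)};
\item every admissible network is $2$-contracting;
\item every bounded solution of every admissible network converges to an equilibrium;
\item no admissible network has an asymptotically stable limit cycle.
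\end{enumerate}
Whether or not the bounds are reciprocal, the following hold.
\begin{enumerate}
\item[(S)] If $(\sym WM,\sym W\hat M)$ satisfies \emph{(SG)} for some positive weights, then statements 2--4 are true.
\item[(N)] If $(M,\hat M)$ violates \emph{(SG)}, then some real analytic admissible network, all of whose solutions are bounded, has an asymptotically stable limit cycle and is not $2$-contracting.
\end{enumerate}
\end{thm}

\begin{rem}
Condition (SG) leaves room for multistability. The classical condition is $\alpha(M)\leq0$, under which every admissible network is contracting \cite{russo}. If instead $a=\alpha(M)>0$, the scalar network
\[
\dot\xi=(M-aI)\xi-\tfrac a2\sin(\xi_1)\,e_1
\]
is admissible, and every multiple of the Perron vector with $\xi_1\in2\pi\mathbb{Z}$ is a stable equilibrium. Now suppose that $\alpha(M)=0$ and $\hat M$ is Hurwitz or absent. Then $\alpha(M_{-j})<0$ and $h_j(M)=0$ for all $j$, while $h_j(\hat M)<0$ for $j\in\V$. Thus (SG) holds strictly, and it persists when the bounds are slightly increased.

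On the other hand, (SG) implies $m_{ii}\leq0$ for all $i$. By (N), if some $m_{ii}>0$, then oscillations cannot be excluded without information on the time constants, however small the positive coupling bounds are.
\end{rem}

\begin{rem}
Reciprocity cannot be dropped from the equivalence. Take a directed ring of $N\geq3$ scalar subsystems, with $m_{ii}=-1$ and link bounds of geometric mean $g$. Condition (SG) holds for every $g$. However, with equal time constants and negative feedback, the linear ring at the bounds has the eigenvalues $-1+ge^{\mathrm{i}\pi(2l+1)/N}$. If $g>\sec(\pi/N)$, a small shift and Lemma \ref{lem:hopf} below give a stable limit cycle.

Part (S) is nevertheless exact here. For suitable weights, $\sym WM$ is diagonally congruent to the undirected ring with diagonal $-1$ and links $g/2$. Deleting a node leaves a path with largest eigenvalue $-1+g\cos(\pi/N)$. One obtains the threshold of the classical secant criterion \cite{as}, for slopes of either sign.
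\end{rem}

The second result limits how far any criterion of this kind can go beyond the classical one.

\begin{thm}
\label{thm:large}
Let $N\geq3$, and let $M$ be irreducible with negative diagonal. Define the gain matrix $\Gamma$ by $\Gamma_{ii}=0$ and $\Gamma_{ij}=m_{ij}/|m_{ii}|$. If no admissible network has an asymptotically stable limit cycle, then
\begin{equation}
\label{largebound}
\rho(\Gamma)\leq\frac{N}{N-2}.
\end{equation}
For reciprocal bounds the right-hand side can be replaced by $(N-1)/(N-2)$. This value is attained by scalar subsystems with $\Gamma_{ij}=1/(N-2)$ for all $i\neq j$.
\end{thm}

The third result describes what happens beyond the threshold of Theorem \ref{thm:main}.

\begin{thm}
\label{thm:dim}
Let all $n_i=1$, and let $M$ be irreducible and reciprocal, with $\alpha(M)>0$. Put
\[
\kappa=\min\{\mathrm{card}(U):\alpha(M_U)>0\},\qquad \nu=N-\kappa+1 .
\]
\begin{enumerate}
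\item Every compact invariant set of every admissible network has topological dimension at most $\nu$ and Hausdorff dimension less than $\nu+1$.
\item Some admissible network has a global attractor of topological dimension exactly $\nu$.
\item For $1\leq k\leq N$, all admissible networks are $k$-contracting if and only if $k>\nu$.
\end{enumerate}
\end{thm}
The integer $\kappa$ labels the class of $-M$ in the Fiedler--Markham classification of $Z$-matrices \cite{fm}, to which Theorem \ref{thm:dim} gives a dynamical meaning.

The converse statements require passing from linear instability to sustained oscillation. This is done by the next lemma, proved in the appendix.

\begin{lem}
\label{lem:hopf}
Let $T\dot x=Ax$ be admissible. Assume that $T^{-1}A$ has an eigenvalue with positive real part, but no positive real eigenvalue. Then a network with the properties listed in (N) exists.
\end{lem}

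\section{Proofs of the main results}
\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:main}}
Condition (SG) is unchanged by positive row scaling, because the sign of $\alpha(M_{-j})$ is unchanged and both Schur complements are multiplied by $w_j$. The equivalence for reciprocal bounds therefore follows from (S) and (N).

\medskip\noindent
\emph{Proof of (S).}
Take an admissible network and multiply its $i$-th equation by $w_i$, which does not alter the dynamics. Rename the new time constants and Jacobian $T$ and $J$, and rename $(\sym WM,\sym W\hat M)$ as $(M,\hat M)$. Since $\sigma_1$ and $\sigma_1+\sigma_2$ are norms, there is $\varepsilon>0$ such that
\[
A(x):=\sym J(x)+\varepsilon I\in\Omega(M,\hat M)\qquad\text{for all }x.
\]
Fix $x$ and $Z\in\R^{n\times2}$ with $Z^\top TZ=I_2$, and take the matrices $Y^j$ of Lemma \ref{lem:split}. We show that the right-hand side of (\ref{layers}) is nonpositive for each $Y=Y^j$.

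If $j\notin\V$, then $p_j=0$. The vector $q$, extended by zeros outside $\V$, is nonnegative and also vanishes at $j$. By (\ref{sga}), $M_{-j}$ is negative semidefinite. Hence $p^\top Mp\leq0$ and $q^\top\hat Mq\leq q^\top Mq\leq0$.

If $j\in\V$, then $p_j=q_j$, and $M_{-j}$ and $\hat M_{-j}$ are negative definite. Maximizing over the entries other than the $j$-th, and using (\ref{sgb}), gives
\[
p^\top Mp+q^\top\hat Mq\leq\bigl(h_j(M)+h_j(\hat M)\bigr)\,p_j^2\leq0 .
\]

It now follows from (\ref{split}) that
\[
\tr(Z^\top JZ)=\sum_j\tau_j\tr\bigl((Y^j)^\top AY^j\bigr)-\varepsilon\tr(Z^\top Z)\leq-\frac{2\varepsilon}{\max_i\tau_i}.
\]
Proposition \ref{prop:known} yields statements 2 and 3, and statement 3 implies statement 4.

\medskip\noindent
\emph{Proof of (N).}
It suffices to construct a linear network satisfying the hypotheses of Lemma \ref{lem:hopf}. There are two cases.

\medskip\noindent
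\emph{Case 1: $\alpha(M_{-j})>0$ for some $j$.}
We close a slow negative feedback loop around a fast unstable subnetwork. By Remark \ref{rem:facts}(c) we may work with scalar subsystems.

Choose a set $U$ not containing $j$ such that $M_U$ is irreducible and $a=\alpha(M_U)>0$. Write $l\to i$ when $m_{il}>0$. Since $M$ is irreducible, there is a path
\[
u\to v_1\to\dots\to v_\ell\to u',\qquad \ell\geq1,
\]
with $u,u'\in U$, possibly equal, and distinct $v_1,\dots,v_\ell\notin U$. Let $\theta>0$ be the smallest bound on its links. The matrix $B=M_U-aI$ has the simple eigenvalue $0$, and its other eigenvalues have negative real parts. Positivity of its Perron vectors gives
\[
g(s):=e_u^\top(sI-B)^{-1}e_{u'}=\frac rs+O(1)\quad\text{as } s\to0,\qquad r>0 .
\]
Choose $c>0$ with $-c<m_{ii}$ for all $i$, then $\beta>\ell c$, and finally $K>\beta(\beta+c)^\ell$. Let $\xi$ be the state on $U$ and $y_l$ the state of $v_l$, and consider
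\begin{equation}
\label{loop}
\begin{aligned}
\dot\xi&=(B+\epsilon\beta I)\,\xi-\frac{\epsilon K}{r\theta^\ell}\,y_\ell\,e_{u'},\\
\epsilon^{-1}\dot y_1&=-c\,y_1+\theta\,\xi_u,\\
\epsilon^{-1}\dot y_l&=-c\,y_l+\theta\,y_{l-1},\qquad 2\leq l\leq\ell .
\end{aligned}
\end{equation}
All remaining nodes obey $\dot x_i=-cx_i$. For small $\epsilon>0$ this network is admissible, since $\epsilon\beta<a$ and the link from $v_\ell$ to $u'$ tends to zero.

As $\epsilon\to0$, the system matrix of (\ref{loop}) tends to $\diag(B,0)$. All but $\ell+1$ of its eigenvalues therefore tend to the stable eigenvalues of $B$. Its characteristic polynomial is proportional to
\[
\det\bigl((s-\epsilon\beta)I-B\bigr)\Bigl[(s/\epsilon+c)^\ell+\frac{\epsilon K}{r}\,g(s-\epsilon\beta)\Bigr].
\]
Substitute $s=\epsilon\zeta$ and divide by $\epsilon$. The resulting polynomial in $\zeta$ converges, locally uniformly, to a nonzero multiple of
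\[
\chi(\zeta)=(\zeta-\beta)(\zeta+c)^\ell+K .
\]
Hence the other $\ell+1$ eigenvalues, divided by $\epsilon$, converge to the roots of $\chi$. The choice of $K$ makes $\chi$ positive on $[0,\infty)$, while its roots have sum $\beta-\ell c>0$. For small $\epsilon$ there is thus an eigenvalue with positive real part and no positive real eigenvalue.

\medskip\noindent
\emph{Case 2: $\alpha(M_{-i})\leq0$ for all $i$, and (\ref{sgb}) fails for some $j\in\V$.}
We first show that, for small $s>0$,
\begin{equation}
\label{positive}
h+\hat h>0,\qquad\text{where } h=h_j(M-sI),\quad \hat h=h_j(\hat M-sI).
\end{equation}
If $\alpha(M_{-j})<0$, this follows by continuity. If $\alpha(M_{-j})=0$, put $R_s=(sI-M_{-j})^{-1}$. This nonnegative matrix has the eigenvalue $1/s$, so its largest entry tends to infinity as $s\downarrow0$. The resolvent identity $R_s=R_1+(1-s)R_1R_s$, used twice, gives $R_s\geq(1-s)^2R_1R_sR_1$ entrywise for $0<s<1$. Therefore
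\[
h\geq m_{jj}-s+(1-s)^2\,(M_{j,-j}R_1)\,R_s\,(R_1M_{-j,j}).
\]
Both vectors in parentheses are strictly positive, because every other node is joined to $j$ by a simple path in each direction. Hence $h\to+\infty$, whereas $\hat h\geq\hat m_{jj}-s$. This proves (\ref{positive}).

Fix such an $s$. Let $A$ act as $M-sI$ on the first coordinates of the subsystems, as $\hat M-sI$ on the second coordinates of the subsystems in $\V$, and as $-RI$, with $R$ large, on all other coordinates. Then add the entries $\omega$ and $-\omega$ in positions $(1,2)$ and $(2,1)$ of $A_{jj}$, where $2\omega>|h-\hat h|$. These do not affect $\sym A_{jj}$, so $A+sI\in\Omega(M,\hat M)$.

Take $\tau_j=1/\epsilon$ and $\tau_i=1$ for $i\neq j$. The decoupled coordinates contribute negative eigenvalues. The rest is a linear two-time-scale system \cite[Chapter 2]{kko}. As $\epsilon\to0$, its fast eigenvalues tend to those of the Hurwitz matrices $M_{-j}-sI$ and $\hat M_{-j}-sI$. Its two slow eigenvalues, divided by $\epsilon$, tend to those of the Schur complement
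\[
\begin{bmatrix}h&\omega\\-\omega&\hat h\end{bmatrix}.
\]
These are nonreal, with real part $(h+\hat h)/2>0$. Lemma \ref{lem:hopf} applies for small $\epsilon$. \qed

\subsection{Proof of Theorem \ref{thm:large}}
By (N), $\alpha(M_{-j})\leq0$ for every $j$, that is, $\rho(\Gamma_{-j})\leq1$. We may assume $\rho(\Gamma)=1+t$ with $t>0$. Let $y$ and $v$ be positive left and right Perron vectors of $\Gamma$ with $y^\top v=1$, and choose $j$ such that $\pi_j:=y_jv_j\leq1/N$. The function
\[
G(s)=\Gamma_{j,-j}\bigl((1+s)I-\Gamma_{-j}\bigr)^{-1}\Gamma_{-j,j}
\]
is analytic in the half-plane $\mathbb{H}=\{\mathrm{Re}\,s>0\}$ and nonnegative for real $s>0$. The $(j,j)$ entry of $((1+s)I-\Gamma)^{-1}$ equals $1/(1+s-G(s))$, and it has a simple pole at $s=t$ with residue $\pi_j$. Hence
\begin{equation}
\label{residue}
G(t)=1+t,\qquad -G'(t)=\frac1{\pi_j}-1\geq N-1 .
\end{equation}

Let $\tilde\Gamma$ be $\Gamma$ with the sign of row $j$ reversed. Consider the scalar network with right-hand side $(\tilde\Gamma-I)\xi$, with time constant $\tau>0$ at node $j$ and $1$ elsewhere. Its characteristic polynomial is proportional to
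\[
\det\bigl((1+s)I-\Gamma_{-j}\bigr)\,\bigl(\tau s+1+G(s)\bigr),
\]
which has no positive real root. Suppose that it has a root in $\mathbb{H}$. Shift the system matrix by a small negative multiple of the identity, and multiply the $i$-th equation by $|m_{ii}|$. This gives an admissible network to which Lemma \ref{lem:hopf} applies, after the extension of Remark \ref{rem:facts}(c). That contradicts the hypothesis.

Thus $\tau s+1+G(s)\neq0$ for all $s\in\mathbb{H}$ and $\tau>0$. In other words,
\[
\Phi(s)=\frac{1+G(s)}{s}
\]
takes no negative real value on $\mathbb{H}$. Being nonconstant, it also omits $0$, by the open mapping theorem. Its principal square root $\Psi$ therefore maps $\mathbb{H}$ into $\mathbb{H}$, with $\Psi(t)>0$. The Schwarz--Pick lemma gives $t|\Psi'(t)|\leq\Psi(t)$. Together with (\ref{residue}), this yields
\[
2\geq-\frac{t\,\Phi'(t)}{\Phi(t)}=1-\frac{t\,G'(t)}{1+G(t)}\geq1+\frac{(N-1)\,t}{2+t}.
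\]
So $t\leq2/(N-2)$, which is (\ref{largebound}).

For reciprocal bounds, $\Gamma$ is diagonally similar to a symmetric matrix, and we may take it to be symmetric. Let $v$ be its unit Perron vector, and choose $j$ with $v_j^2\leq1/N$. Testing $\rho(\Gamma_{-j})\leq1$ on $v$ without its $j$-th entry gives
\[
\rho(\Gamma)\,(1-2v_j^2)\leq1-v_j^2 .
\]
Hence $\rho(\Gamma)\leq(N-1)/(N-2)$. Finally, if $\Gamma_{ij}=1/(N-2)$ for all $i\neq j$, then $\rho(\Gamma)=(N-1)/(N-2)$ and every $\rho(\Gamma_{-j})=1$. For scalar subsystems (SG) holds, and Theorem \ref{thm:main} excludes limit cycles. \qed

\subsection{Proof of Theorem \ref{thm:dim}}
After multiplying the equations by positive weights, we may assume that $M$ is symmetric.

\medskip\noindent
\emph{Upper bounds.}
Let $\nu<k\leq N$. A vector $y$ with at least $k-1$ zero entries has at most $N-k+1\leq\kappa-1$ nonzero ones. If $\bar y$ is the vector of their absolute values, the definition of $\kappa$ gives
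\[
y^\top(J(x)+\varepsilon I)\,y\leq\bar y^\top M\bar y\leq0 .
\]
By Lemma \ref{lem:splitk}, (\ref{trace}) holds with $\eta=k\varepsilon/\max_i\tau_i$. Every admissible network is therefore $k$-contracting.

If $\nu<N$, the choice $k=\nu+1$ in Proposition \ref{prop:known} bounds the Hausdorff dimension as claimed. If $\nu=N$, that bound is trivial. The topological dimension is an integer not exceeding the Hausdorff dimension \cite[Chapter VII]{hw}, which completes the proof of statement 1.

\medskip\noindent
\emph{Construction.}
Choose $U_0$ of cardinality $\kappa$ with $\alpha(M_{U_0})>0$. By minimality, $M_{U_0}$ is irreducible. We add the other nodes one at a time, each adjacent to an earlier one. For the current set $U$ we construct a scalar network $T_U\dot\xi=A_U\xi$, admissible for $M_U$, such that $T_U^{-1}A_U$ has
\begin{itemize}
\setlength{\itemsep}{0pt}
\item an algebraically simple eigenvalue $0$, whose left and right eigenvectors have no zero entries;
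\item $\mathrm{card}(U)-\kappa$ eigenvalues with positive real part;
\item $\kappa-1$ eigenvalues with negative real part.
\end{itemize}
For $U=U_0$, take $T_U=I$ and $A_U=M_{U_0}-\alpha(M_{U_0})I$.

Suppose that $U$ has been treated, and let $v\notin U$ and $u\in U$ satisfy $\theta:=m_{uv}=m_{vu}>0$. For small $\epsilon>0$, the matrix $\tilde A=A_U+\epsilon T_U$ is still admissible. Moreover, $T_U^{-1}\tilde A$ has $\mathrm{card}(U)-\kappa+1$ eigenvalues with positive real part and $\kappa-1$ with negative real part. If $r$ and $l$ are right and left null vectors of $T_U^{-1}A_U$ with $l^\top r=1$, then
\[
E:=\tilde A^{-1}=\epsilon^{-1}\,r\,l^\top T_U^{-1}+O(1).
\]
Every entry of $E$ thus tends to infinity in modulus as $\epsilon\to0$. Fix $c>0$ with $-c<m_{vv}$, and set
\[
A_{U\cup\{v\}}=\begin{bmatrix}\tilde A& b\,e_u\\ \theta\,e_u^\top&-c\end{bmatrix},\qquad b=-\frac{c}{\theta E_{uu}} .
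\]
Fix $\epsilon$ so small that $E$ has no zero entries and $|b|\leq\theta$. The new matrix is admissible. It is singular, with right and left null vectors
\[
\begin{bmatrix}-b\,Ee_u\\1\end{bmatrix},\qquad\begin{bmatrix}-\theta\,E^\top e_u\\1\end{bmatrix},
\]
which have no zero entries. Multiplication by a positive diagonal matrix preserves this last property.

Now let $\tau_v\to\infty$. The last row of $T_{U\cup\{v\}}^{-1}A_{U\cup\{v\}}$ tends to zero, so all its eigenvalues but one tend to those of $T_U^{-1}\tilde A$, which lie off the imaginary axis. By singularity, the remaining eigenvalue is exactly $0$. A large $\tau_v$ completes the induction.

When all nodes have been added, one more shift by a small $\epsilon>0$ gives an admissible network $T\dot x=Ax$ with $\nu$ unstable and $\kappa-1$ stable eigenvalues. Consider
\[
\dot x=(T^{-1}A-RI)\,x+R\tanh x,
\]
where $\tanh$ acts entrywise and $R>0$ makes $T^{-1}A-RI$ Hurwitz. After multiplication by $T$, this network is admissible by Remark \ref{rem:facts}(b). It is a stable linear system with a bounded perturbation, so it has a compact global attractor.

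Its linearization at the origin is $T^{-1}A$. The attractor therefore contains a $\nu$-dimensional local unstable manifold, and statement 1 shows that its topological dimension is exactly $\nu$. For $k\leq\nu$, the matrix $(T^{-1}A)^{[k]}$ has an eigenvalue with positive real part, so this network is not $k$-contracting. This proves statements 2 and 3. \qed

\section{Case study: Thomas' systems with unknown time constants}
\label{sec:example}
Consider first two subsystems of dimension at least two, with $m_{ii}=-c$ and $\hat m_{ii}=-\hat c$, where $0<c\leq\hat c$. Let the links be known only through their norms. Condition (SG) reduces to
\[
m_{12}m_{21}\leq c\,\hat c .
\]
From the same Euclidean data and with $\tau_1=\tau_2$, Corollary 19 of \cite{obm} requires $m_{12}m_{21}<c(c+\hat c)/2$. The exact threshold is larger whenever $\hat c>c$, by a factor that tends to two as $\hat c/c\to\infty$, and it is valid for all time constants.

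Next, we take three Thomas' systems, as in \cite{amitN}, but with all-to-all coupling and unknown time constants:
\begin{equation}
\label{thomas}
\tau_i\dot x_i=-b\,x_i+\begin{bmatrix}\sin x_{i,2}\\ \sin x_{i,3}\\ \sin x_{i,1}\end{bmatrix}+\sum_{j\neq i}u_{ij}\,\phi_{ij}(v_{ij}^\top x_j),\qquad i=1,2,3 .
\end{equation}
Here $b>1$, the vectors $u_{ij},v_{ij}\in\R^3$ have unit length, and the functions $\phi_{ij}$ are bounded and $\mathcal{C}^1$, with $|\phi_{ij}'|\leq d$. All solutions are bounded.

We have $J_{ii}=-bI+C_i$, where $\sigma_1(C_i)\leq1$ and $\tr C_i=0$. Hence $\lambda_1(\sym C_i)\leq1$ and $(\lambda_1+\lambda_2)(\sym C_i)=-\lambda_3(\sym C_i)\leq1$. The Jacobian belongs to $\Omega(M,\hat M)$ for
\[
m_{ii}=1-b,\qquad \hat m_{ii}=-b,\qquad m_{ij}=d,\qquad \hat m_{ij}=0\quad(i\neq j).
\]
For $d<b-1$ we find $h_j(M)=1-b+2d^2/(b-1-d)$ and $h_j(\hat M)=-b$. Condition (SG) holds strictly when
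\begin{equation}
\label{thomascond}
2d^2<(2b-1)(b-1-d).
\end{equation}
Strictness lets us raise the diagonal bounds slightly, which makes (\ref{thomas}) admissible. Under (\ref{thomascond}), every solution therefore converges to an equilibrium, whatever the time constants. For $b=2$, the classical condition is $d<1/2$, whereas (\ref{thomascond}) reads
\[
d<d^*=\frac{\sqrt{33}-3}{4}\approx0.686 .
\]

Bistability occurs throughout $1/2<d<d^*$. To see this, take $u_{ij}=v_{ij}=\mathbf{1}/\sqrt3$ and $\phi_{ij}=d\sin$. At $x=y\mathbf{1}$ the right-hand side of (\ref{thomas}) is $F(y)\mathbf{1}$, where
\[
F(y)=-2y+\sin y+\frac{2d}{\sqrt3}\sin(\sqrt3\,y).
\]
On $[0,\pi/(2\sqrt3)]$ this function is strictly concave, vanishes at $0$ with slope $2d-1>0$, and is negative at the right endpoint. It therefore has an interior root $y_*$ with $F'(y_*)<0$. At $\pm y_*\mathbf{1}$ the Jacobian is Metzler and $J\mathbf{1}=F'(y_*)\mathbf{1}$, so both equilibria are stable for every $T$.

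For $d>d^*$, Theorem \ref{thm:main} provides an oscillating network with the same bounds, though not necessarily of the form (\ref{thomas}). No criterion that uses only these bounds can improve on $d^*$.

\section{Conclusion and final remarks}
\label{sec:concl}
For reciprocal Euclidean bounds and arbitrary time constants, convergence of all compatible networks is equivalent to their $2$-contraction. Both are decided by $N$ tests on two comparison matrices, with no auxiliary system for pairs of subsystems. For scalar subsystems, the same bounds determine the largest topological dimension of an attractor. For any strongly connected topology, a criterion based on such bounds that ignores time constants can exceed the classical gain threshold by at most $2/(N-2)$. Substantially larger gains in large-scale networks require further information, such as time scales or the signs of the couplings.

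Two questions are not settled here. For general non-reciprocal bounds a gap remains between (S) and (N), and we do not know whether statements 2 and 3 of Theorem \ref{thm:main} are still equivalent. We also do not know whether the bound $(N-1)/(N-2)$ in Theorem \ref{thm:large} holds without reciprocity.

\appendix
\section{Proof of Lemma \ref{lem:hopf}}
We first isolate one pair of eigenvalues. For a real diagonal matrix $D$, put $B=T^{-1}A+D$. The product of the discriminants of the characteristic polynomials of $B$ and $B^{[2]}$ is a polynomial in $D$. It is nonzero when $D$ is a large multiple of $\diag(2,4,\dots,2^n)$. Hence there are arbitrarily small $D$ for which both matrices have simple spectrum.

For such a small $D$, the rightmost eigenvalues of $B$ have positive real part and are nonreal, by continuity. They form a single conjugate pair, since two pairs with equal real parts would give a repeated eigenvalue of $B^{[2]}$. Thus $B_0=B-\alpha(B)I$ has simple eigenvalues $\pm\mathrm{i}\omega$, with $\omega>0$, and all its other eigenvalues have negative real parts. By Remark \ref{rem:facts}(b), the network $T\dot x=TB_0x$ is admissible.

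Let $B_0u=\mathrm{i}\omega u$ and $w^*B_0=\mathrm{i}\omega w^*$, with $w^*u=1$. Since $\sum_l\bar w_lu_l=1$, there is a coordinate $l$ with $a:=\mathrm{Re}(\bar w_lu_l)>0$. The eigenvalue of $B_0+\mu e_le_l^\top$ near $\mathrm{i}\omega$ has real part $a\mu+O(\mu^2)$. Fix $\gamma>0$ so small that $B_0-\gamma e_le_l^\top$ is Hurwitz, and consider
\begin{equation}
\label{hopf}
\dot x=(B_0-\gamma e_le_l^\top)\,x+(\gamma+\mu)\tanh(e_l^\top x)\,e_l .
\end{equation}
All solutions are bounded. For $\mu\geq0$, the Jacobian is $B_0$ plus a diagonal matrix with entries at most $\mu$. After multiplication by $T$, (\ref{hopf}) is therefore admissible for small $\mu>0$.

The linearization at the origin is $B_0+\mu e_le_l^\top$, so the critical pair crosses the imaginary axis transversally at $\mu=0$. At that value the vector field is
\[
B_0x-\frac\gamma3\,(e_l^\top x)^3e_l+O(|x|^5).
\]
There are no quadratic terms, so the first Lyapunov coefficient \cite[Chapter 5]{kuz} is
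\[
\frac1{2\omega}\,\mathrm{Re}\bigl(-2\gamma\,\bar w_lu_l\,|u_l|^2\bigr)=-\frac{\gamma\,a\,|u_l|^2}{\omega}<0 .
\]
The Hopf bifurcation is supercritical, and the other eigenvalues are stable. Hence (\ref{hopf}) has an asymptotically stable limit cycle for small $\mu>0$. The origin then has two eigenvalues with positive real part, so the network is not $2$-contracting. \qed

\end{document}
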